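\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\re}{{\rm e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharp Correlation Bounds for the Ages of Information in
Multi-Source Bufferless Systems with Regenerative Service Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how strongly the ages of information (AoIs) of $K$ Poisson
sources can be negatively correlated when the sources share a bufferless
server. Service time distributions are general and may depend on the source.
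The rule for admitting and preempting packets is arbitrary, provided that it
starts afresh after each delivery, serves every source, and gives
inter-delivery times with a finite third moment. We express the correlation
coefficients through the moments of one inter-delivery cycle. We then prove
that the variance of any nonnegatively weighted sum of the AoIs is at least
$K(6K-5)/(12K^2-12K+1)$ times its value for independent AoIs with the same
marginals. This constant is best possible for every $K\ge2$. In particular,
every correlation coefficient is at least $-11/25$. For the pushout rule, we
also find the sharp bounds $1-(K-1)/(\re K-2)$ and $1+1/(2\re-2)$ on the
eigenvalues of the correlation matrix.
\end{abstract}

\begin{IEEEkeywords}
Age of information, bufferless queues, multiple sources, preemption,
correlation matrix, sharp inequalities.
\end{IEEEkeywords}

\section{Introduction}

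A controller of a vehicle or a plant usually acts on several measurements at
once, and these often reach it over a single link. While the link carries one
measurement, all the others grow older. The quality of a decision thus depends
on the joint freshness of the measurements, which is shaped by the rule that
gives packets access to the link.

Freshness is commonly measured by the age of information (AoI)
\cite{KaulYatesGrut12}. If the newest packet of source $k$ delivered by time
$t$ was generated at time $g_k(t)$, the AoI of that source is
\[
A_k(t):=t-g_k(t).
\]
A standard cost for the whole system is a weighted sum $\sum_kc_kA_k(t)$ with
$c_k\ge0$. Its mean is determined by the individual AoIs, whereas its variance
involves their correlations.

The individual AoIs in multi-source bufferless queues are well understood.
Yates and Kaul \cite{YatesKaul19} treated exponential service. Najm and Telatar
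\cite{NajmTela18} treated general service under the pushout rule, in which
every arrival replaces the packet in service. Later work covers probabilistic
preemption \cite{DoganAkar21,Molt25} and preemption depending on the elapsed
service time \cite{Molt26}.

The study of the correlation was started by Jiang, Tokuyama, Wada and Yajima
\cite{JTWY20}. For two sources with rates $\lambda_1,\lambda_2$ in the M/M/1/1
pushout queue with service rate $\mu$, their main theorem gives the correlation
coefficient
\begin{equation}
\rho=\frac{-2\lambda_1\lambda_2\mu}
{\lambda\sqrt{(\lambda^2+2\lambda_1\mu+\mu^2)(\lambda^2+2\lambda_2\mu+\mu^2)}},
\qquad \lambda=\lambda_1+\lambda_2,
\label{eq:old}
\end{equation}
whose minimum is $-1/6$. Two subsequent papers are the closest to ours. Jiang
and Miyoshi \cite{JM22} obtained a Palm formula for the joint Laplace transform
of the AoIs. They evaluated it for the $K$-source M/G/1/1 pushout queue and
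studied the correlation coefficient for two sources.\footnote{As we recall it,
\cite[Sec.~III-C]{JM22} derives the lower bound $-1/(2\re-2)$ for a common
deterministic service time and conjectures it for general service times. We
have not rechecked that passage, and no proof below relies on it. The constant
should be credited to \cite{JM22}.} Abd-Elmagid and Dhillon \cite{AD23} used
stochastic hybrid systems to obtain joint transforms and correlation
coefficients for exponential service under three rules. They found that the
correlation can be positive when there is no preemption.

The explicit correlation results in these papers each concern one fixed rule.
They leave open how much negative correlation a different rule can create, and
how much the fluctuations of $K$ AoIs can cancel in a weighted sum. We are not
aware of an earlier sharp answer to either question.

We answer both for Poisson sources with general source-dependent service times,
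and for all bufferless rules that start afresh after each delivery. We require
only that every source is served and that the AoIs have finite variances. Our
contribution has three parts. First, Theorem~\ref{thm:cov} extends
\eqref{eq:old} to this class. Second, our main result, Theorem~\ref{thm:main},
states that
\[
\VV\Big[\sum_{k=1}^Kc_kA_k\Big]\ge
\frac{K(6K-5)}{12K^2-12K+1}\sum_{k=1}^Kc_k^2\,\VV[A_k],
\qquad c_1,\dots,c_K\ge0,
\]
with the best constant for each $K\ge 2$. It implies that $-11/25$ is the exact
infimum of the correlation coefficient over the class. Third,
Theorem~\ref{thm:push} gives sharp bounds on all eigenvalues of the correlation
matrix under the pushout rule, both for general and for exponential service
times. For $K=2$ the corresponding minimal correlation coefficients are
$-1/(2\re-2)$ and $-1/6$.

Section~\ref{sec:model} defines the class of systems, and
Section~\ref{sec:each} represents each AoI in terms of inter-delivery cycles.
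Section~\ref{sec:corr} contains the correlation formula and the main theorem.
Section~\ref{sec:push} treats the pushout rule. Numerical values are given in
Section~\ref{sec:num}, followed by closing remarks in Section~\ref{sec:concl}.

\section{System Model}\label{sec:model}

Let $K\ge2$ and $\bbK:=\{1,\dots,K\}$. The sources generate packets according
to independent Poisson processes with rates $\lambda_k>0$, $k\in\bbK$, and we
put $\lambda:=\sum_k\lambda_k$. Service times are independent of each other and
of the arrivals. Those of source $k$ are distributed as a random variable
$T_k\in[0,\infty)$. There is one server and no waiting room. At each arrival, a
\emph{rule} either discards the new packet or starts its service. In the latter
case any packet in service is lost. A packet that completes service is
\emph{delivered}.

We call a rule \emph{regenerative} if it starts afresh after each delivery. Its
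decisions may be randomized, and may depend in any fixed way on the history
since the latest delivery, but not on the earlier history. Examples are the
pushout, non-preemptive, self-preemptive and priority rules, probabilistic
preemption, thresholds on the elapsed service time, and deliberate idling after
a delivery.

Let $\dots<\beta_0\le0<\beta_1<\cdots$ be the delivery times, and put
$Y_n:=\beta_n-\beta_{n-1}$. Let $C_n$ be the source of the packet delivered at
$\beta_n$, and let $S_n$ be its age at that time. We call $(Y_n,S_n,C_n)$ the
$n$th \emph{cycle}. The server is empty just after $\beta_{n-1}$, so that
$S_n\le Y_n$. Under a regenerative rule, the cycles that follow a delivery are
i.i.d.\ by the strong Markov property of the Poisson process.
Sections~\ref{sec:each} and~\ref{sec:corr} use only the following assumption.

\begin{asm}\label{asm}
The deliveries form a stationary marked renewal process. Its generic cycle
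$(Y,S,C)$ satisfies $Y>0$, $0\le S\le Y$, $\EE[Y^3]<\infty$, and
$p_k:=\PP(C=k)>0$ for all $k\in\bbK$.
\end{asm}

The three components of a cycle may depend on each other arbitrarily. Hence
Assumption~\ref{asm} also covers sources that generate packets on demand and
are scheduled by i.i.d.\ random choices. We write $A_k:=A_k(0)$ and
$m:=\EE[Y]$, and $\EE[X;F]$ stands for $\EE[X\one_F]$.

\section{AoI for Each Source}\label{sec:each}

As in \cite{JTWY20,JM22}, we split the AoI at the latest delivery. Put
$B:=-\beta_0$ and $W_k:=A_k(\beta_0)$, so that $A_k=B+W_k$. We use a standard
property of stationary marked renewal processes, which follows from the Palm
inversion formula \cite[Ch.~1]{Bacc03}. Namely, $B$ has density $\PP(Y>x)/m$,
and is independent of the completed cycles $(Y_n,S_n,C_n)$, $n\le0$, which are
i.i.d.\ copies of $(Y,S,C)$. Thus $B$ is independent of $(W_1,\dots,W_K)$, and
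\begin{equation}
V:=\VV[B]=\frac{\EE[Y^3]}{3m}-\frac{\EE[Y^2]^2}{4m^2}>0 .
\label{eq:V}
\end{equation}
In particular, the third moment in Assumption~\ref{asm} is necessary for the
AoIs to have finite variances. Define
\begin{equation}
w_k:=\frac{\EE[S;C=k]+\EE[Y;C\ne k]}{p_k},\qquad
H:=Y-S+w_C,\qquad
\xi_k:=Y-H\one_{\{C=k\}}.
\label{eq:xi}
\end{equation}

\begin{lem}\label{lem:rec}
Under Assumption~\ref{asm}, we have $H\ge0$, $\EE[H;C=k]=m$ and $\EE[W_k]=w_k$.
Moreover, jointly in $k\in\bbK$,
\begin{equation}
W_k-w_k\overset{d}{=}\xi_k+\one_{\{C\ne k\}}(W_k'-w_k),
\label{eq:rec}
\end{equation}
where $(W'_k)_{k}$ is a copy of $(W_k)_k$ independent of $(Y,S,C)$.
\end{lem}
\begin{proof}
The first two claims follow from $S\le Y$ and \eqref{eq:xi}. If $C_0=k$, then
$W_k=S_0$. Otherwise $W_k=Y_0+A_k(\beta_{-1})$. The vector
$(A_k(\beta_{-1}))_k$ is a function of the cycles with $n\le-1$, so it is a
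copy of $(W_k)_k$ independent of $(Y_0,S_0,C_0)$. Iterating, $W_k$ is at most
the total length of the cycles back to and including the latest one of source
$k$. The number of these cycles is geometric, and so $\EE[W_k^2]<\infty$.
Taking expectations in the recursion gives
$p_k\EE[W_k]=\EE[S;C=k]+\EE[Y;C\ne k]$. Finally, $\xi_k$ equals $S-w_k$ on
$\{C=k\}$ and $Y$ on $\{C\neq k\}$, which gives \eqref{eq:rec}.
\end{proof}

Squaring \eqref{eq:rec} gives $\VV[W_k]=\EE[\xi_k^2]+(1-p_k)\VV[W_k]$, and hence
the following.

\begin{coro}\label{cor:mom}
Under Assumption~\ref{asm}, $\EE[A_k]=\EE[Y^2]/(2m)+w_k$ and
$\VV[A_k]=V+\EE[\xi_k^2]/p_k$.
\end{coro}

\section{Correlation Coefficients}\label{sec:corr}

Let $\rho_{ij}$ be the correlation coefficient of $A_i$ and $A_j$.

\begin{thm}\label{thm:cov}
Under Assumption~\ref{asm}, for $i\ne j$,
\[
\Cov(A_i,A_j)=V+\frac{\EE[\xi_i\xi_j]}{p_i+p_j},\qquad
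\rho_{ij}=\frac{V+\EE[\xi_i\xi_j]/(p_i+p_j)}
{\sqrt{(V+\EE[\xi_i^2]/p_i)(V+\EE[\xi_j^2]/p_j)}}.
\]
\end{thm}
\begin{proof}
Multiply the $i$th and $j$th components of \eqref{eq:rec} and take
expectations. The cross terms vanish, because each $W_k'-w_k$ is centered and
independent of the cycle. Hence
$\Cov(W_i,W_j)=\EE[\xi_i\xi_j]+(1-p_i-p_j)\Cov(W_i,W_j)$. The claim follows from
the independence of $B$ and from Corollary~\ref{cor:mom}.
\end{proof}

We now look for the extreme values of these formulas. Define
\[
\kappa=\kappa_K:=\frac{K(6K-5)}{12K^2-12K+1},\qquad
\theta:=\kappa-\frac12,\qquad M:=\frac1{2\theta}.
\]
Direct calculation gives
\begin{equation}
M=3(2K-1)-\frac{2}{2K-1},\qquad K-\kappa=12\,\theta K(K-1).
\label{eq:const}
\end{equation}
Thus $\kappa_K$ decreases from $\kappa_2=14/25$ to $1/2$. Also, $M=25/3$ for
$K=2$, and $M\ge73/5$ for $K\ge3$. For $u\in[0,\infty)^K$, let
\[
G(u):=\Big(\sum_ku_k\Big)^2-\kappa\sum_ku_k^2 .
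\]
Since $\kappa<1$, the function $G$ is nondecreasing in each coordinate. We need
two deterministic inequalities, which are proved in
Appendices~\ref{app:weights} and~\ref{app:scalar}.

\begin{lem}\label{lem:weights}
Let $d_k,x_k>0$ satisfy $\sum_kd_k=\sum_kx_k^2=1$, and put
\begin{equation}
\omega:=\sum_k\Big(d_k-\frac1K\Big)^2,\qquad \Lambda:=1-\frac1K-\frac{\omega}{7}.
\label{eq:Lambda}
\end{equation}
Then $3/7\le\Lambda\le1-1/K$ and $G(d_1^2/x_1,\dots,d_K^2/x_K)\ge12\,\theta\Lambda$.
\end{lem}

\begin{lem}\label{lem:scalar}
Let $b>0$, $y\ge b^2$, $L\in[0,2]$, $z\ge\max\{y^2,\,b^3\re^{L^2/2}\}$,
$r\in[0,1]$ and $\Lambda\in[3/7,1-1/K]$. Put $N:=1-2b+y$ and
$\eta:=1-2rb+r^2y$. Then
\[
\min\Big\{1+y,\ \Lambda+N+\frac7{12}b^2L^2\Big\}\le M\eta+\Lambda(4z-3y^2).
\]
\end{lem}

With these lemmas we can prove our main result.

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm}, for all $c_1,\dots,c_K\ge0$,
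\begin{equation}
\VV\Big[\sum_kc_kA_k\Big]\ge\kappa_K\sum_kc_k^2\,\VV[A_k].
\label{eq:main}
\end{equation}
Equality holds if $Y$ and $S$ are constant, $p_k=1/K$ for all $k$, and the
weights are equal. The constant $\kappa_K$ cannot be increased even if only
non-preemptive M/D/1/1 queues are considered.
\end{thm}

\begin{proof}
By continuity we may assume that all $c_k>0$. Choose the unit of time so that
$m=1$, and scale the weights so that the numbers $d_k:=c_k/\sqrt{p_k}$ sum to
one. Put
\[
D:=\sum_kd_k^2\,\EE[\xi_k^2],\qquad
Q:=\sum_{i,j\in\bbK}\frac{c_ic_j\,\EE[\xi_i\xi_j]}{p_i+p_j}.
\]
The terms of $Q$ with $i=j$ add up to $D/2$. By Corollary~\ref{cor:mom} and
Theorem~\ref{thm:cov}, the two sides of \eqref{eq:main} are
$V(\sum_kc_k)^2+Q+D/2$ and $\kappa(V\sum_kc_k^2+D)$. We must therefore show
that
\begin{equation}
\theta D\le Q+V\,G(c).
\label{eq:goal}
\end{equation}

\emph{Step 1: Moment constraints.}
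Let $R:=d_CH$. By Lemma~\ref{lem:rec}, $R\ge0$ and $\EE[R;C=k]=d_k$. Put
$q:=\EE[R^2]\in(0,\infty)$ and
\[
y:=\frac{\EE[Y^2]}{q},\qquad z:=\frac{\EE[Y^3]}{q^2},\qquad
x_k:=\sqrt{\frac{\EE[R^2;C=k]}{q}},\qquad b_k:=\frac{\EE[RY;C=k]}{q}.
\]
All these numbers are positive, and $\sum_kx_k^2=1$. Put also $b:=\sum_kb_k$,
$\pi_k:=b_k/b$ and $L:=\sum_k|\pi_k-d_k|\in[0,2]$. Define $\omega$ and $\Lambda$
by \eqref{eq:Lambda}.

The Cauchy--Schwarz inequality gives $b^2\le y$ and, since $\EE[Y]=1$, also
$y^2\le z$. H\"older's inequality applied to
$RY=(R^2)^{1/3}R^{1/3}(Y^3)^{1/3}$ on $\{C=k\}$ gives
$q^2b_k^3\le x_k^2d_k\,\EE[Y^3;C=k]$. Summing over $k$, we obtain
\begin{equation}
z\ge\sum_k\frac{b_k^3}{x_k^2d_k}
\ge b^3\Big(\sum_k\pi_k\sqrt{\frac{\pi_k}{d_k}}\Big)^2
\ge b^3\exp\Big(\sum_k\pi_k\log\frac{\pi_k}{d_k}\Big)
\ge b^3\re^{L^2/2}.
\label{eq:z}
\end{equation}
The second step is the Cauchy--Schwarz inequality with $\sum_kx_k^2=1$, and the
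third is Jensen's inequality. The last is Pinsker's inequality
\cite[Lemma~11.6.1]{CT06}, which states that
$\sum_k\pi_k\log(\pi_k/d_k)\ge\frac12(\sum_k|\pi_k-d_k|)^2$ for probability
vectors $\pi$ and $d$.

\emph{Step 2: Lower bound on $Q$.}
We use the classical representation of the Cauchy matrix as a Gram matrix. In
$L^2(0,\infty)$, let $f_k(t):=c_k\re^{-p_kt}$ and $f:=\sum_kf_k$. Then
$\langle f_i,f_j\rangle=c_ic_j/(p_i+p_j)$. In particular
$\|f_k\|=d_k/\sqrt2$, and so $r:=\sqrt2\,\|f\|\le\sum_kd_k=1$. Since $Y,H\ge0$,
the reverse triangle inequality yields
\begin{equation}
Q=\EE\Big\|\sum_k\xi_kf_k\Big\|^2=\EE\|Yf-Hf_C\|^2
\ge\frac12\EE[(rY-R)^2]=q\,\theta M\eta,
\label{eq:Q}
\end{equation}
where $\eta:=1-2rb+r^2y$.

\emph{Step 3: Lower bound on $V\,G(c)$.}
By \eqref{eq:V}, $V=q^2(4z-3y^2)/12$. The Cauchy--Schwarz inequality gives
$d_k=\EE[R;C=k]\le\sqrt{p_kq}\,x_k$, and thus
$c_k=d_k\sqrt{p_k}\ge d_k^2/(\sqrt q\,x_k)$. Since $G$ is monotone and
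homogeneous of degree two, Lemma~\ref{lem:weights} gives
\begin{equation}
V\,G(c)\ge q\,\theta\Lambda(4z-3y^2).
\label{eq:VG}
\end{equation}

\emph{Step 4: Upper bound on $D$.}
Put $\delta:=\sum_kd_k^2=1/K+\omega\le1$ and $N:=1-2b+y\ge(1-b)^2$. From
$d_k\xi_k=d_kY-R\one_{\{C=k\}}$ we obtain
\[
\frac Dq=1+\delta y-2b\sum_kd_k\pi_k
=1-\delta+\delta N+2b\sum_kd_k(d_k-\pi_k).
\]
The middle expression is at most $1+y$. For the last one, note that the
positive and negative parts of $d-\pi$ each have mass $L/2$, and that
$\max_kd_k-\min_kd_k\le\sqrt{2\omega}$. Hence
\[
2b\sum_kd_k(d_k-\pi_k)\le bL\sqrt{2\omega}\le\frac67\omega+\frac7{12}b^2L^2 .
\]
Because $1-\delta+6\omega/7=\Lambda$, it follows that
\begin{equation}
D\le q\min\Big\{1+y,\ \Lambda+N+\frac7{12}b^2L^2\Big\}.
\label{eq:D}
\end{equation}
The hypotheses of Lemma~\ref{lem:scalar} hold by Steps 1 and 2 and
Lemma~\ref{lem:weights}. Combining that lemma with \eqref{eq:Q}--\eqref{eq:D}
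proves \eqref{eq:goal}.

\emph{Step 5: Sharpness.}
Suppose that $Y=1$, that $S$ is constant, and that $p_k=1/K$. Then $H=K$,
$V=1/12$, $\EE[\xi_k^2]=K-1$, and $\EE[\xi_i\xi_j]=-1$ for $i\ne j$. Therefore
\[
\VV[A_k]=\frac1{12}+K(K-1),\qquad \Cov(A_i,A_j)=\frac1{12}-\frac K2,\qquad
\VV\Big[\sum_kA_k\Big]=\frac{K^2(6K-5)}{12},
\]
and \eqref{eq:main} is an equality for equal weights. Now take the
non-preemptive queue with $T_k=1$ and $\lambda_k=\lambda/K$. Here $S=1$, $C$ is
uniform on $\bbK$, and $Y-1$ is exponential with rate $\lambda$ and independent
of $C$. As $\lambda\to\infty$, all the moments in Theorem~\ref{thm:cov} converge
to those just computed.
\end{proof}

Theorem~\ref{thm:main} has the following consequences for the correlation
coefficients.

\begin{coro}\label{cor:main}
Under Assumption~\ref{asm}, the following statements hold.
\begin{itemize}
\item[(i)] $\rho_{ij}\ge-11/25$ for all $i\ne j$.
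\item[(ii)] For any set of $J\ge2$ sources, the average of $\rho_{ij}$ over the
pairs in the set is at least $-(6J-1)/(12J^2-12J+1)$.
\end{itemize}
Both bounds are best possible, already among non-preemptive M/D/1/1 queues.
\end{coro}
\begin{proof}
Keep only the deliveries of the $J$ chosen sources. Each new cycle is the union
of a geometric number of old cycles, so the new cycles satisfy
Assumption~\ref{asm} with $J$ in place of $K$. The AoIs of the chosen sources
are unchanged. Let $\bar\rho$ be the average in (ii). Applying \eqref{eq:main}
with $c_k=\VV[A_k]^{-1/2}$ gives $1+(J-1)\bar\rho\ge\kappa_J$. This is (ii),
because $1-\kappa_J=(J-1)(6J-1)/(12J^2-12J+1)$. Statement (i) is the case $J=2$.

For sharpness, take the queue of Step 5, let the chosen sources have a common
rate tending to infinity, and keep the other rates fixed. In the limit the
chosen sources have $p_k=1/J$ and $Y=1$, which is the case of equality.
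\end{proof}

\begin{rem}\label{rem:memory}
The independence of the cycles cannot be dropped. Suppose that fresh packets of
sources $1,\dots,K$ are served back to back in cyclic order, with unit service
times. Then $\VV[A_k]=K^2/12$, and $\sum_kA_k$ equals $KB$ plus a constant. The
ratio $\VV[\sum_kA_k]/\sum_k\VV[A_k]$ is therefore $1/K<\kappa_K$.
\end{rem}

\begin{rem}\label{rem:sign}
The weights must be nonnegative, because $\rho_{ij}$ can be arbitrarily close
to one. Take a non-preemptive queue with equal rates and a common service time
distribution. Then $V\ge\EE[Y^2]^2/(12m^2)$. On the other hand,
$0\le H\le Y+Km$, so $\EE[\xi_k^2]$ is at most $\EE[Y^2]$ times a constant
depending only on $K$. By Theorem~\ref{thm:cov}, $\rho_{ij}\to1$ when
$\EE[Y^2]/m^2\to\infty$.
\end{rem}

\section{Correlation Matrix under the Pushout Rule}\label{sec:push}

For the rule studied in \cite{JTWY20,JM22}, stronger bounds hold, and weights of
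both signs can be allowed. Define
\[
a_k:=\lambda_k\EE[\re^{-\lambda T_k}],\qquad
s_k:=\frac{\EE[T_k\re^{-\lambda T_k}]}{\EE[\re^{-\lambda T_k}]}.
\]
The next lemma is not new, since it can be obtained by differentiating the
transform in \cite[Theorem~2]{JM22}. Appendix~\ref{app:push} derives it from
Theorem~\ref{thm:cov}.

\begin{lem}\label{lem:push}
Under the pushout rule, Assumption~\ref{asm} holds, and for $i\neq j$,
\[
\VV[A_k]=\frac{1-2a_ks_k}{a_k^2},\qquad \Cov(A_i,A_j)=-\frac{s_i+s_j}{a_i+a_j}.
\]
\end{lem}

For $K=2$ and a common exponential service time, we have
$a_k=\lambda_k\mu/(\lambda+\mu)$ and $s_k=1/(\lambda+\mu)$, and
Lemma~\ref{lem:push} reduces to \eqref{eq:old}.

\begin{thm}\label{thm:push}
Consider the pushout rule. Let $\gamma=\re$ for general service times, and let
$\gamma=4$ if all $T_k$ are exponential, with possibly different rates. Then
every eigenvalue of the correlation matrix $\Gamma=(\rho_{ij})_{i,j\in\bbK}$
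lies in the interval
\[
\Big[\,1-\frac{K-1}{\gamma K-2},\ \ 1+\frac1{2\gamma-2}\,\Big],
\]
and $-1/(2\gamma-2)\le\rho_{ij}\le0$ for $i\ne j$. For each $K\ge2$ and in both
cases, the two endpoints and the lower bound on $\rho_{ij}$ are best possible.
\end{thm}

\begin{proof}
Choose the unit of time so that $\lambda=1$. Jensen's inequality for the
distribution of $T_k$ tilted by $\re^{-T_k}$ gives
$1=\EE[\re^{-T_k}\re^{T_k}]\ge\EE[\re^{-T_k}]\,\re^{s_k}$. If $T_k$ is
exponential, then $\EE[\re^{-T_k}]=1-s_k$. Thus $a_k\le\lambda_kg(s_k)$, where
$g(s)=\re^{-s}$ in the general case and $g(s)=1-s$, $s\in[0,1)$, in the
exponential case. In both cases $g$ is log-concave and $sg(s)\le1/\gamma$.
Consequently $a_ks_k\le\lambda_k/\gamma$ and, with $\bar s:=(s_i+s_j)/2$,
\[
\frac{a_ia_j(s_i+s_j)}{a_i+a_j}\le\bar s\sqrt{a_ia_j}
\le\sqrt{\lambda_i\lambda_j}\;\bar sg(\bar s)\le\frac{\sqrt{\lambda_i\lambda_j}}{\gamma}.
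\]
By Lemma~\ref{lem:push}, for $i\ne j$,
\begin{equation}
0\le-\rho_{ij}\le\sqrt{u_iu_j},\qquad u_k:=\frac{\lambda_k}{\gamma-2\lambda_k}.
\label{eq:entry}
\end{equation}

Let $v\in\mathbb R^K$ be a unit vector, and put $t:=(K-1)/(\gamma K-2)<1/2$. The
quantity $u_k/(t+u_k)=\lambda_k/(\gamma t+(1-2t)\lambda_k)$ is a concave function
of $\lambda_k$, and equals $1/K$ at $\lambda_k=1/K$. Hence
$\sum_ku_k/(t+u_k)\le1$. The Cauchy--Schwarz inequality then gives
$(\sum_k|v_k|\sqrt{u_k})^2\le\sum_k(t+u_k)v_k^2$. By \eqref{eq:entry},
\[
v^\top\Gamma v\ge1-\Big(\sum_k|v_k|\sqrt{u_k}\Big)^2+\sum_ku_kv_k^2\ge1-t .
\]

For the upper bound, let $I:=\{k:v_k>0\}$ and $\ell:=\sum_{k\in I}\lambda_k$.
Only pairs with exactly one index in $I$ can make a positive off-diagonal
contribution to $v^\top\Gamma v$. We use \eqref{eq:entry}, the Cauchy--Schwarz
inequality and $(\sum_{k\in I}v_k^2)(\sum_{k\notin I}v_k^2)\le1/4$ to obtain
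\[
v^\top\Gamma v-1\le\sqrt{\sum_{k\in I}u_k\sum_{k\notin I}u_k}
\le\sqrt{\frac{\ell(1-\ell)}{(\gamma-2\ell)(\gamma-2+2\ell)}}
=\sqrt{\frac{\ell(1-\ell)}{\gamma^2-2\gamma+4\ell(1-\ell)}}
\le\frac1{2\gamma-2}.
\]
The choice $v_i=-v_j=1/\sqrt2$ gives the lower bound on $\rho_{ij}$.

Finally, take $T_k=1$ in the general case, and take $T_k$ exponential with mean
one in the exponential case. If all $\lambda_k=1/K$, then
$\rho_{ij}=-1/(\gamma K-2)$ for all $i\neq j$, and the left endpoint is an
eigenvalue. If $\lambda_1=\lambda_2\to1/2$ and the other rates tend to zero, then
$\rho_{12}\to-1/(2\gamma-2)$. The largest eigenvalue is at least $1-\rho_{12}$,
so it tends to the right endpoint.
\end{proof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the constants of Theorems~\ref{thm:main}
and~\ref{thm:push}. In the limit of many sources, negative correlation can
remove a fraction $1/4$ of the variance of the total AoI in the model of
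\cite{JTWY20}. This fraction rises to $1/\re$ with general service times, and
to $1/2$ when the rule is also free.

\begin{table}[h]
\centering
\caption{Infimum of $\VV[\sum_kc_kA_k]/\sum_kc_k^2\VV[A_k]$ over nonnegative
weights and over each class of systems}
\label{tab}
\begin{tabular}{l|ccccc}
\hline
 & $K=2$ & $K=3$ & $K=5$ & $K=10$ & $K\to\infty$\\ \hline
Pushout, exponential service & 0.833 & 0.800 & 0.778 & 0.763 & 0.750\\
Pushout, general service & 0.709 & 0.675 & 0.655 & 0.643 & 0.632\\
Regenerative rule, general service & 0.560 & 0.534 & 0.519 & 0.509 & 0.500\\
\hline
\end{tabular}
\end{table}

The bound $-11/25$ is approached at moderate loads. For the non-preemptive queue
with two sources of equal rate and unit service times, Theorem~\ref{thm:cov}
gives $\rho_{12}=(V-m^2)/(V+m^2+\EE[Y^2])$, where $Y-1$ is exponential with rate
$\lambda$. For $\lambda=1$, $2$ and $10$, this is approximately $-0.287$,
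$-0.370$ and $-0.435$. The last two values are below
$-1/(2\re-2)\approx-0.291$, so no pushout queue with Poisson sources can
produce them.

\section{Conclusion}\label{sec:concl}

We obtained the correlation coefficients of the AoIs for bufferless systems
with i.i.d.\ inter-delivery cycles whose lengths have a finite third moment.
For these systems we found, for each number of sources, the best constant in
the lower bound on the variance of a nonnegatively weighted total AoI. Regular
deliveries with a uniformly random choice of source are extremal, and the
correlation coefficient is never below $-11/25$. For the pushout rule with
Poisson sources, we gave sharp bounds on the spectrum of the correlation matrix.

Our bounds do not cover systems with buffers, or rules that remember earlier
deliveries. Remark~\ref{rem:memory} shows that memory changes the answer. It
remains open how the best constant depends on the amount of memory.

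\appendices

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Put $\delta:=\sum_kd_k^2=1/K+\omega$. Since $0\le\omega\le1-1/K$, we have
$3/7\le\frac67(1-1/K)\le\Lambda\le1-1/K$. For $u\in[0,\infty)^K$ with arithmetic
mean $\bar u$, define the nonnegative quantities
\[
\phi(u):=\frac1{K-1}\sum_{i\ne j}u_iu_j,\qquad
\alpha(u):=K\bar u^2,\qquad
\sigma(u):=\sum_k(u_k-\bar u)^2 .
\]
They satisfy $\alpha=\phi+\sigma/(K-1)$ and $\sum_ku_k^2=\alpha(u)+\sigma(u)$. Let
\[
\zeta:=\frac1{K-2\theta}=\frac{1}{K+1-2\kappa},\qquad \tau:=(K-1)\zeta,\qquad
h:=\zeta-\frac{\kappa}{K-\kappa}=\frac{\zeta(1-\kappa)(K-2\kappa)}{K-\kappa}>0 .
\]
Then $1-\tau=(1-2\theta)\zeta=2(1-\kappa)\zeta>0$. Take $u_k:=d_k^2/x_k$. We have
\begin{align*}
\frac{G(u)}{K-\kappa}&=\tau\phi(u)+(1-\tau)\alpha(u)+h\,\sigma(u),\\
1=\sum_kx_k^2&=\tau\phi(x)+(1-\tau)\alpha(x)+(1+\zeta)\,\sigma(x).
\end{align*}
Moreover,
\[
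h(1+\zeta)-(1-\tau)^2=\frac{\zeta^2(1-\kappa)K(K-2)}{K-\kappa}\ge0 .
\]
Applying the Cauchy--Schwarz inequality to the two three-term sums gives
\[
\sqrt{\frac{G(u)}{K-\kappa}}\ge\tau\sqrt{\phi(u)\phi(x)}
+(1-\tau)\Big(\sqrt{\alpha(u)\alpha(x)}+\sqrt{\sigma(u)\sigma(x)}\Big).
\]
Two further applications show that
$\sqrt{\phi(u)\phi(x)}\ge\phi(d)=(1-\delta)/(K-1)$, and that the last bracket is
at least $\sum_ku_kx_k=\delta$. Hence
\[
\sqrt{\frac{G(u)}{K-\kappa}}\ge\zeta(1-2\theta\delta)=\frac1K-2\theta\zeta\omega>0 .
\]
Squaring, dropping the term in $\omega^2$, and using \eqref{eq:const}, we obtain
\[
G(u)\ge12\,\theta\Big(1-\frac1K-4\theta\tau\omega\Big).
\]
For $K=2$ we have $4\theta\tau=6/47<1/7$. For $K\ge3$ we have
$4\theta\tau\le4\theta\le10/73<1/7$. This proves the lemma. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Put $v:=4z-3y^2\ge y^2$ and $\nu:=1-b^2/y\in[0,1)$. Minimizing $\eta$ over all
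real $r$ shows that $\eta\ge\nu$. If $1+y\le M\eta+\frac37y^2$, there is nothing
to prove. We may thus assume that
\[
M\eta<1+y-\frac37y^2\le\frac{19}{12}.
\]
Since $M\ge25/3$ and $\eta\ge0$, this implies
\begin{equation}
\nu\le\eta<\frac15,\qquad y<3.1 .
\label{eq:apriori}
\end{equation}
It suffices to show that
\begin{equation}
N+\frac7{12}b^2L^2-\Lambda(v-1)\le M\eta .
\label{eq:suff}
\end{equation}

\emph{Case 1: $y\le1$.}
Here $b\le1$. We first claim that $N\le\frac65\eta$. If $y\le b$, then $\eta$ is
nonincreasing in $r\in[0,1]$, and so $N\le\eta$. If $y>b$, then
\[
N=\nu+\Big(\sqrt y-\frac b{\sqrt y}\Big)^2,\qquad
0<\sqrt y-\frac b{\sqrt y}\le1-\sqrt{1-\nu}\le\nu .
\]
Thus $N\le\nu+\nu^2\le\frac65\eta$ by \eqref{eq:apriori}, and the claim follows.

Next, since $N=(y-b^2)+(1-b)^2$,
\[
3y^2+1-4b^3=3(y+b^2)(y-b^2)+(3b^2+2b+1)(1-b)^2\le6N .
\]
Together with $z\ge b^3(1+L^2/2)$, this gives $v-1\ge2b^3L^2-6N$. Using
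$\Lambda\ge3/7$ and $7/12<3/5$, we see that the left-hand side of
\eqref{eq:suff} is at most
\[
(1+6\Lambda)N+\frac67\Big(\frac7{10}-b\Big)b^2L^2 .
\]
The last term is nonpositive if $b\ge7/10$. Otherwise $b^2L^2\le49/25$ and
$(1-b)^2\ge\frac65(\frac7{10}-b)$, so that term is at most
$\frac75(1-b)^2\le\frac75N$. The left-hand side of \eqref{eq:suff} is therefore
at most $\frac65(\frac{12}5+6\Lambda)\eta$. For $K=2$ we have $\Lambda\le1/2$,
and the coefficient of $\eta$ is at most $6.48<25/3$. For $K\ge3$ it is at most
$10.08<73/5$. Hence \eqref{eq:suff} holds.

\emph{Case 2: $y>1$.}
Put $U:=z/y^2-1\ge0$, so that $v-1=(y^2-1)+4y^2U$. Since $b^2=y(1-\nu)$,
\[
L^2\le2\log\frac z{b^3}\le2U+\log y-3\log(1-\nu).
\]
Multiply by $b^2$, and use $y\log y\le(y^2-1)/2$ and
$-(1-\nu)\log(1-\nu)\le\nu$. This gives
\[
\frac7{12}b^2L^2\le\frac76yU+\frac7{24}(y^2-1)+\frac74y\nu .
\]
With $t:=\sqrt y-1>0$, we have $y^2-1=4t+6t^2+4t^3+t^4\ge14t^2$. Also
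$\sqrt{1-\nu}>4/5$ by \eqref{eq:apriori}. Hence
\[
N=t^2+\frac{2\sqrt y\,\nu}{1+\sqrt{1-\nu}}\le\frac{y^2-1}{14}+\frac{10}9\sqrt y\,\nu .
\]
Adding the last two bounds, we obtain
\[
N+\frac7{12}b^2L^2\le\frac{61}{168}(y^2-1)+\frac76yU
+\Big(\frac{10}9\sqrt y+\frac74y\Big)\nu .
\]
Now $61/168<3/7\le\Lambda$ and $\frac76y\le4\Lambda y^2$. Since $y<3.1$, the
coefficient of $\nu$ is less than $7.5<M$. As $\nu\le\eta$, this proves
\eqref{eq:suff}. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:push}}\label{app:push}

The cycle transform is computed as in \cite[proof of Proposition~2]{JM22}. Put
$a_k(s):=\lambda_k\EE[\re^{-(s+\lambda)T_k}]$, $a(s):=\sum_ka_k(s)$ and
$a:=a(0)$. A cycle consists of an exponential idle time, a geometric number of
interrupted services, and one completed service. An interrupted service has the
defective transform $(\lambda-a(s))/(s+\lambda)$. A completed service of source
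$k$ has the defective transform $a_k(s)/\lambda$. With $Z:=Y-S$, summing the
geometric series gives
\[
\EE[\re^{-sZ-s'S};C=k]=\frac{a_k(s')}{s+a(s)},\qquad s,s'\ge0 .
\]
Thus $Z$ is independent of $(S,C)$, $p_k=a_k/a$, and $\EE[S\mid C=k]=s_k$. The
transform of $Y$ is $a(s)/(s+a(s))$, which is analytic near zero. Hence
Assumption~\ref{asm} holds, and $m=1/a$.

The transform of $B$ is $(1-\EE[\re^{-sY}])/(ms)=a/(s+a(s))$, which is also that
of $Z$. Therefore $\VV[Z]=V$ and $\EE[Z]=a\,\EE[Y^2]/2$. By \eqref{eq:xi} and
Lemma~\ref{lem:rec}, $H=Z+w_C$ and $\EE[H\mid C=k]=1/a_k$, so that
$H=1/a_C+Z-\EE[Z]$. It follows that
\[
\EE[YH;C=k]=\frac{\EE[Y^2]}2+\frac{s_k}a+p_kV,\qquad
\EE[H^2;C=k]=p_k\Big(\frac1{a_k^2}+V\Big).
\]
For $i\ne j$, we then have
\[
\EE[\xi_i\xi_j]=-\frac{s_i+s_j}a-(p_i+p_j)V,\qquad
\EE[\xi_k^2]=\frac{p_k}{a_k^2}-\frac{2s_k}a-p_kV .
\]
Substituting these into Theorem~\ref{thm:cov} and Corollary~\ref{cor:mom}
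completes the proof. \hfill$\Box$

\end{document}
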